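# Convergence and failure of an edge element scheme for distributed bilinear control of Maxwell's equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for Maxwell's equations on a Lipschitz polyhedron. The control is a measurable function with values in $[a,b]$, $0<a<b$, that multiplies the zeroth-order coefficient. We discretize with piecewise constant controls and lowest order Nédélec elements, with no relation between the two mesh sizes. For piecewise Lipschitz coefficients and shape regular meshes, we prove that the discrete global minimum values converge to the continuous infimum in two cases: the real-valued coercive model, and the complex lossy time-harmonic model when only the curl of the state is tracked. For data with positive Sobolev regularity the error is $O(|\log h|^{-1/13})$, where $h$ is the larger mesh size. Neither the existence of an optimal control nor a second-order condition is assumed. When the complex field itself is also tracked, convergence is false in general. On a fixed cube, for any constant coefficients, control bounds, and control cost, we construct smooth data and a particular shape regular, quasi-uniform family of meshes on which the discrete minimum values eventually stay a fixed distance below the infimum.

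**Key words.** optimal control, Maxwell's equations, control in the coefficients, edge elements, compensated compactness, laminates, error estimates.

**AMS subject classifications.** 35Q60, 35B27, 49J45, 49M25, 65N15, 65N30.

## 1. Introduction

This work concerns the finite element approximation of an optimal control problem for Maxwell's equations in which the control is a function that acts as a coefficient. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with boundary $\Gamma$. For $\alpha\ge0$, $\beta\in\{0,1\}$, and square integrable fields $f,y_\Omega,E_\Omega$, we minimize

$$\mathcal J(y,u):=\frac\beta2\|y-y_\Omega\|_{L^2(\Omega)}^2+\frac12\|\operatorname{curl}y-E_\Omega\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$\operatorname{curl}\chi\operatorname{curl}y+\kappa u y=f\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\Gamma, \tag{1.2}$$

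and

$$u\in U_{ad}:=\{v\in L^\infty(\Omega): a\le v\le b\},\qquad 0<a<b. \tag{1.3}$$

We treat two models, both with piecewise Lipschitz coefficients.

- **(H)** *The time-harmonic model.* Here $\chi=\mu^{-1}$ and $\kappa=-\omega^2(\varepsilon+i\sigma/\omega)$ with $\omega>0$. The real functions $\mu,\varepsilon,\sigma$ have positive lower bounds, and the fields are complex.
- **(R)** *The real model.* The coefficients $\chi,\kappa$ are real with positive lower bounds, and all fields are real.

Model (H) describes the electric field in a conducting medium enclosed by a perfect conductor. Model (R) arises from implicit time stepping.

Fuica, Lepe, and Venegas [8] analyzed this problem, with $\beta=1$, for controls that are constant on the cells of a *fixed* partition. They proved convergence of a Nédélec scheme and, under a second-order condition and further hypotheses, error estimates. Their theory is written for (H), and their computations use (R). Function-valued coefficient controls for eddy current equations were studied by Yousept [21, 22]. The convergence result of [21] involves controls in $W^{1,\infty}(\Omega)$ and gives no rate.

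Does the scheme of [8] approximate (1.1)–(1.3) when the partition is refined together with the mesh? The difficulty is that, on gradient fields, $\kappa u$ is the principal coefficient of (1.2). Oscillating controls therefore homogenize, and problems of this type need not have minimizers [16]. A discrete control may also oscillate at the scale of the mesh, where the discrete state does not approximate the exact one.

Related questions have been studied in optimal design. Relaxations of two-phase conductivity problems with gradient-dependent costs appear in [19, 10, 3]. Their discretization is studied in [6, 4], and rates in one dimension are proved in [5]. Mesh-scale patterns are a familiar artifact in topology optimization [7], where convergence theory relies on filtering or regularization; see [17]. We know of no earlier result that settles the question above, nor of an error estimate for a multidimensional unrelaxed problem of this kind without hypotheses on its minimizers.

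Let $\mathfrak m$ be the infimum of (1.1)–(1.3). Let $\mathfrak m_{H,h}$ be the discrete global minimum for control cells of diameter at most $H$ and a shape regular mesh of size $h$. Our results are the following.

1. **Convergence** (Theorem 5.2). For (R), and for (H) with $\beta=0$, we have $\mathfrak m_{H,h}\to\mathfrak m$ as $h,H\to0$ in any manner. If the data belong to $H^s(\Omega)$ for some $s>0$, then
$$|\mathfrak m-\mathfrak m_{H,h}|\lesssim|\log\max\{h,H\}|^{-1/13}.$$
2. **Failure** (Theorem 6.6). For (H) with $\beta=1$, on $\Omega=(0,\frac14)^3$, take any constant coefficients and any $a,b,\alpha$. There are smooth data and a shape regular, quasi-uniform family of meshes such that, with one control value per element, $\limsup\mathfrak m_{h,h}<\mathfrak m$.

Thus the minimum values converge for all data and all shape regular meshes exactly when the model is (R) or $\beta=0$. For the cost functional of [8], the real and complex models behave differently. We do not claim that the exponent $1/13$ is sharp, and the meshes in the second result are specially built.

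The first result uses a quantitative div-curl argument at a scale chosen by the pigeonhole principle. On each cell of that scale, we replace the discrete microstructure by a true laminate of essentially no larger cost. For real fields, the two phases are the eigenvalues of a $2\times2$ matrix, as in the Golub–Welsch construction of Gauss quadrature [9]. For complex fields we use the Hashin–Shtrikman argument [11] and Tartar's layering formula [18].

The second result combines the translation method [18, 15] with a semicontinuity theorem of Lee, Müller, and Müller [14]. It also exploits the stiffness of flat elements, known since [2].

Section 2 fixes notation and collects auxiliary results. Section 3 treats the state equation. Section 4 introduces the reduced problem and proves the local replacement lemmas. The error estimate is proved in section 5, and the counterexample is built in section 6.

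## 2. Notation and preliminaries

### 2.1. Notation

The inner product and norm of $L^2(G)$ are $(\cdot,\cdot)_G$ and $\|\cdot\|_G$, and we drop the subscript when $G=\Omega$. The product $v\cdot w$ on $\mathbb C^3$ is bilinear, and $\langle\cdot\rangle$ denotes a mean value. We set $V:=H_0(\operatorname{curl},\Omega)$, with $\|w\|_V^2=\|w\|^2+\|\operatorname{curl}w\|^2$.

In sections 2–5, constants hidden in $\lesssim$ may depend on $\Omega$, the coefficients, $a,b,\alpha$, the $L^2$ norms of the data, and shape regularity. They do not depend on controls or mesh sizes.

Every $w\in V$ has a *regular decomposition* (see [12]):

$$w=\nabla\psi+\Theta,\qquad \psi\in H_0^1(\Omega),\quad\Theta\in H_0^1(\Omega)^3,\qquad\|\nabla\psi\|+\|\nabla\Theta\|\lesssim\|w\|_V. \tag{2.1}$$

### 2.2. Piecewise constant and piecewise affine fields

All meshes are conforming and tetrahedral. We assume that $\chi$ and $\kappa$ are Lipschitz on each element of a mesh $\mathscr M_0$. Let $\mathscr M_k$ be nested, shape regular refinements of $\mathscr M_0$ whose elements have diameter comparable to $2^{-k}$. These meshes are used only in the analysis. The computational mesh $\mathscr T_h$, with maximal diameter $h$, is shape regular and unrelated to them.

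Let $P_{\mathscr T}$ be the $L^2$ projection onto piecewise constants on $\mathscr T$. We write $P_k$ for $\mathscr T=\mathscr M_k$ and $P_h$ for $\mathscr T=\mathscr T_h$. If $G=P_kG$, then only elements that meet the faces of $\mathscr M_k$ contribute to $G-P_hG$. Hence

$$\|G-P_hG\|\lesssim(2^kh)^{1/2}\|G\|. \tag{2.2}$$

We also use the trace inequality

$$\|g\|_{\partial T}^2\lesssim h_T^{-1}\|g\|_T^2+\|g\|_T\|\nabla g\|_T. \tag{2.3}$$

The next lemma is a multiplicative version of an estimate of Veeser [20].

**Lemma 2.1 (nodal averaging).** *Let $\mathscr T$ be shape regular and $\varphi\in H_0^1(\Omega)$. On each $T\in\mathscr T$ write $\varphi=\ell+\tilde\varphi$, where $\ell$ is affine and both $\tilde\varphi$ and $\nabla\tilde\varphi$ have zero mean. There is a piecewise affine $I_{\mathscr T}\varphi\in H_0^1(\Omega)$ such that $\|\varphi-I_{\mathscr T}\varphi\|\lesssim\max_Th_T\,\|\nabla\varphi\|$ and*

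$$\|\nabla I_{\mathscr T}\varphi-P_{\mathscr T}\nabla\varphi\|^2\lesssim\sum_{T}h_T^{-1}\|\tilde\varphi\|_T\|\nabla\tilde\varphi\|_T\lesssim\|\nabla\varphi-P_{\mathscr T}\nabla\varphi\|^2.$$

*Proof.* Define $I_{\mathscr T}\varphi$ by averaging the values of $\ell$ at interior vertices, and by zero at boundary vertices. The standard estimate for this averaging [13] bounds

$$\sum_T\big(h_T^{-2}\|I_{\mathscr T}\varphi-\ell\|_T^2+\|\nabla(I_{\mathscr T}\varphi-\ell)\|_T^2\big)$$

by $C\sum_Fh_F^{-1}\|[\![\ell]\!]\|_F^2$. The sum runs over all faces, and on $\Gamma$ the jump is the trace. Since $[\![\ell]\!]=-[\![\tilde\varphi]\!]$, the claims follow from (2.3) and Poincaré's inequality. ∎

We abbreviate this operator by $I_k$ or $I_h$.

### 2.3. Separately convex functions

The following is [14, Theorem 1.5] with $p=2$, localized by a cutoff function.

**Theorem 2.2 (Lee–Müller–Müller).** *Let $\mathcal O\subset\mathbb R^3$ be open and $\xi^n\rightharpoonup\xi$ in $L^2(\mathcal O;\mathbb R^3)$. Assume that $\partial_i\xi^n_j$ is precompact in $H^{-1}_{\rm loc}(\mathcal O)$ whenever $i\ne j$. Let $\Phi:\mathbb R^3\to\mathbb R$ be convex in each variable separately, with $0\le\Phi\le C(1+|\cdot|^2)$. Then, for every nonnegative $\varphi\in C_c(\mathcal O)$,*

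$$\liminf_{n\to\infty}\int\Phi(\xi^n)\varphi\ge\int\Phi(\xi)\varphi.$$

## 3. The state equation

### 3.1. The model problem

For $u\in U_{ad}$ define $\mathfrak a_u(y,w):=(\chi\operatorname{curl}y,\operatorname{curl}w)+(\kappa uy,w)$. Uniformly in $u$,

$$\|w\|_V^2\lesssim|\mathfrak a_u(w,w)|\qquad\forall w\in V. \tag{3.1}$$

This is clear for (R). For (H), the imaginary part controls $\|w\|^2$, and the real part then controls $\|\operatorname{curl}w\|^2$.

Hence there is a unique $\mathcal Su\in V$ with $\mathfrak a_u(\mathcal Su,w)=(f,w)$ for all $w\in V$. For every $\hat w\in V$,

$$\|\mathcal Su-\hat w\|_V\lesssim\sup_{\|w\|_V\le1}|\mathfrak a_u(\hat w,w)-(f,w)|. \tag{3.2}$$

### 3.2. Finite element approximation

Let $V_h\subset V$ be the lowest order Nédélec space on $\mathscr T_h$, and let $\mathcal S_hu\in V_h$ be the Galerkin approximation of $\mathcal Su$, with exact integration. By (3.1), both states are bounded in $V$ uniformly in $u$ and $h$, and

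$$\|\mathcal Su-\mathcal S_hu\|_V\lesssim\operatorname{dist}_V(\mathcal Su,V_h). \tag{3.3}$$

On each element, a field $w_h\in V_h$ has the form $c_1+c_2\times x$. Therefore

$$\|w_h-P_hw_h\|_T\lesssim h\|\operatorname{curl}w_h\|_T. \tag{3.4}$$

**Lemma 3.1 (approximation).** *If $\psi\in H_0^1(\Omega)$ and $\Theta\in H_0^1(\Omega)^3$, then*

$$\operatorname{dist}_V(\nabla\psi+\Theta,V_h)\lesssim\|\nabla\psi-P_h\nabla\psi\|+\|\nabla\Theta-P_h\nabla\Theta\|+h\|\nabla\Theta\|.$$

*Proof.* We have $\nabla I_h\psi\in V_h$. The edge interpolant of the piecewise affine field $I_h\Theta$ belongs to $V_h$, has the same curl as $I_h\Theta$, and differs from it in $L^2$ by at most $Ch\|\nabla I_h\Theta\|$. Now apply Lemma 2.1. ∎

## 4. The optimal control problem

The reduced cost is $j(u):=\mathcal J(\mathcal Su,u)$, and $\mathfrak m:=\inf_{U_{ad}}j$. We do not assume that the infimum is attained. In place of optimality conditions, we use local comparisons with layered controls.

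### 4.1. Laminates

A *laminate* with mean field $Y\in\mathbb C^3$ and mean flux $\hat D\in\mathbb C^3$ is a pair of functions $\hat u:[0,1)^2\to[a,b]$ and $\hat y:[0,1)^2\to\mathbb C^3$, extended periodically. They are constant on the rectangles cut out by two lines $t_1=\theta_1$ and $t_2=\theta_2$, and they satisfy

$$\begin{aligned}\hat y&=Y+\xi_1(t_1)n_1+1_{\{t_1<\theta_1\}}\xi_2(t_2)n_2,\\ \hat u\hat y&=\hat D+\tau_1(t_1)+1_{\{t_1<\theta_1\}}\tau_2(t_2).\end{aligned} \tag{4.1}$$

Here $n_1,n_2\in\mathbb R^3$ are orthonormal, $\xi_j$ and $\tau_j$ have zero mean, and $\tau_j\cdot n_j=0$. We also require $|\xi_j|+|\tau_j|\le C(a,b)|Y|$. The laminate is *simple* if nothing depends on $t_2$.

We recall the layering formula; see [18] and [1, section 2.2]. Let $\hat b\in(a,b]$, $\theta\in(0,1]$, and $m_1,m_2\ge0$ with $m_1+m_2=1-\theta$. Layer $\hat b$ with $a$ in the direction $n_2$, using the fraction $\theta_2=1-m_2$ of $\hat b$. Then layer the result with $a$ in the direction $n_1$, using the fraction $\theta_1=\theta/\theta_2$. For every $Y$ this gives a laminate with $\hat D=AY$, where

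$$\theta(A-aI)^{-1}=(\hat b-a)^{-1}I+a^{-1}(m_1\,n_1\otimes n_1+m_2\,n_2\otimes n_2). \tag{4.2}$$

The pointwise bound holds because each layering preserves the tangential field and multiplies its normal component by at most $b/a$.

### 4.2. Local replacement

In this subsection $Q$ is a tetrahedron and $u:Q\to[a,b]$ is measurable, with mean $m:=\langle u\rangle$. Means of $u$ and $\phi$ are taken over $Q$, and means of a laminate over $[0,1)^2$.

**Lemma 4.1 (real fields).** *Let $Y\in\mathbb R^3$, $\phi\in H_0^1(Q;\mathbb R)$, and $\rho>0$ satisfy $|\langle u(Y+\nabla\phi)\cdot\nabla\phi\rangle|\le\rho$. There is a real simple laminate with mean field $Y$ such that*

$$\langle\hat u^2\rangle\le\langle u^2\rangle,\qquad|\hat D-\langle u(Y+\nabla\phi)\rangle|\lesssim\rho^{1/2}, \tag{4.3}$$

$$\langle|\hat y-Y|^2\rangle^{1/2}\le\langle|\nabla\phi|^2\rangle^{1/2}+C\rho^{1/2}. \tag{4.4}$$

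*Proof.* Set $e=\langle|\nabla\phi|^2\rangle$, $Z=\langle u\nabla\phi\rangle$, $G=\langle u|\nabla\phi|^2\rangle$, and $r=Y\cdot Z+G$. Then $|r|\le\rho$. If $ae\le\rho$, then $|Z|\lesssim\rho^{1/2}$, and we take $\hat u=m$, $\hat y=Y$.

Otherwise $G\ge ae>|r|$, so $Z\ne0$. Let $n=Z/|Z|$. The fields $n$ and $\nabla\phi/\sqrt e$ are orthonormal in $L^2(Q,dx/|Q|)^3$. Multiplication by $u$, compressed to their span, has the matrix

$$M=\begin{pmatrix}m&|Z|/\sqrt e\\ |Z|/\sqrt e&G/e\end{pmatrix}.$$

Its eigenvalues $u_1,u_2$ therefore lie in $[a,b]$. Since $M_{12}\ne0$, orthonormal eigenvectors can be written as $\sqrt{p_l}\,(1,z_l)$ with $p_l>0$ and $p_1+p_2=1$.

Let $(\hat u,z)$ equal $(u_l,z_l)$ on an interval of length $p_l$. The spectral decomposition of $M$ gives

$$\langle z\rangle=0,\quad\langle z^2\rangle=1,\quad\langle\hat u\rangle=m,\quad\langle\hat uz\rangle=|Z|/\sqrt e,\quad\langle\hat uz^2\rangle=G/e.$$

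It also gives $\langle\hat u^2\rangle=(M^2)_{11}=m^2+|Z|^2/e$. By Bessel's inequality for the field $un$, this is at most $\langle u^2\rangle$.

Define $\hat y=Y+\lambda zn$ with $\lambda=\sqrt e\,(1-r/G)$. Then $\langle z\,\hat u\hat y\cdot n\rangle=0$. Since $1$ and $z$ span the functions of the two layers, $\hat u\hat y\cdot n$ is constant. Thus $(\hat u,\hat y)$ is a simple laminate.

Finally, $|\lambda-\sqrt e|\le\rho/(a\sqrt e)\le(\rho/a)^{1/2}$ and $\hat D=mY+\lambda Z/\sqrt e$, where $|Z|\le b\sqrt e$. This proves (4.3) and (4.4). ∎

For complex fields we obtain (4.3) only.

**Lemma 4.2 (complex fields).** *Let $Y\in\mathbb C^3$, $\phi=\phi_1+i\phi_2\in H_0^1(Q;\mathbb C)$, and $\rho>0$ satisfy $|\langle u(Y+\nabla\phi)\cdot\nabla\phi_l\rangle|\le\rho$ for $l=1,2$. There is a laminate with mean field $Y$ that satisfies (4.3).*

*Proof.* If $u$ is constant, take $\hat u=m$ and $\hat y=Y$. We may therefore assume $m>a$.

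*Step 1 (an effective matrix).* Let $N=(\nabla\phi_1,\nabla\phi_2)\in\mathbb R^{3\times2}$ and $\iota=(1,i)^\top$. Set

$$Z=\langle uN\rangle,\qquad G=\langle uN^\top N\rangle,\qquad A=mI-Z(G+\rho I)^{-1}Z^\top.$$

By hypothesis, $r=Z^\top Y+G\iota$ satisfies $|r|\le2\rho$. The Cauchy–Schwarz inequality gives $Z^\top Z\le bG$. Hence

$$|AY-\langle u(Y+\nabla\phi)\rangle|=|Z(G+\rho I)^{-1}(r+\rho\iota)|\lesssim\rho^{1/2}.$$

It remains to realize $A$ by (4.2) with $\langle\hat u^2\rangle\le\langle u^2\rangle$.

*Step 2 (eigenvalue bounds).* The matrix $A$ has orthonormal eigenvectors $n_1,n_2,n_3$ with eigenvalues $A_1,A_2\le m$ and $A_3=m$. For $j=1,2$,

$$A_j=\min_{\lambda\in\mathbb R^2}\{\langle u|n_j+N\lambda|^2\rangle+\rho|\lambda|^2\}\ge\langle u|n_j+\nabla\psi_j|^2\rangle$$

for some real $\psi_j\in H_0^1(Q)$.

Let $\hat g$ be the unitary Fourier transform of $(u-m)1_Q$, and set

$$\nu_j=|Q|^{-1}\int_{\mathbb R^3}\frac{(\xi\cdot n_j)^2}{|\xi|^2}|\hat g(\xi)|^2\,d\xi.$$

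Plancherel's theorem yields

$$\nu_1+\nu_2\le\langle u^2\rangle-m^2\le(m-a)(b-m),\qquad|\langle(u-m)\,n_j\cdot\nabla\psi_j\rangle|^2\le\nu_j\langle|\nabla\psi_j|^2\rangle.$$

Write $u=a+(u-a)$. In the second part use $|n_j+\nabla\psi_j|^2\ge2p(1+n_j\cdot\nabla\psi_j)-p^2$, for $p\in\mathbb R$. With Young's inequality this gives

$$A_j\ge a+2p(m-a)-p^2(m-a+\nu_j/a).$$

Maximize over $p$ and recall that $A_j\le m$. We find $\hat\nu_j\in[0,\nu_j]$ such that

$$(A_j-a)^{-1}=(m-a)^{-1}+\frac{\hat\nu_j}{a(m-a)^2}.$$

*Step 3 (the laminate).* Set

$$\hat b=m+\frac{\hat\nu_1+\hat\nu_2}{m-a}\le b,\qquad\theta=\frac{m-a}{\hat b-a},\qquad m_j=\frac{\theta\hat\nu_j}{(m-a)^2}.$$

Then $m_1+m_2=1-\theta$, and (4.2) holds. The corresponding $\hat u$ has mean $m$ and variance $(m-a)(\hat b-m)=\hat\nu_1+\hat\nu_2$. Hence $\langle\hat u^2\rangle\le\langle u^2\rangle$. ∎

## 5. Finite element approximation

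Let $\mathcal P$ be a finite partition of $\Omega$ into cells of positive measure and diameter at most $H$. Let $U_{ad}(\mathcal P)$ consist of the admissible controls that are constant on these cells. The discrete problem is

$$\mathfrak m_{H,h}:=\min_{u\in U_{ad}(\mathcal P)}j_h(u),\qquad j_h(u):=\mathcal J(\mathcal S_hu,u).$$

This is the scheme of [8], with the control cost weighted by cell volumes. The minimum exists by compactness. Define

$$K:=\Big\lfloor\tfrac13\log_2\frac1{\max\{h,H\}}\Big\rfloor,\qquad\operatorname{osc}_K:=\sum_{g\in\{f,y_\Omega,E_\Omega\}}\|g-P_Kg\|,\qquad\mathcal E:=K^{-1/13}+\operatorname{osc}_K^{1/2}.$$

### 5.1. Replacement of an arbitrary control

**Proposition 5.1 (global replacement).** *Assume (R), or (H) with $\beta=0$, and let $K\ge2$. Let $u\in U_{ad}$, and let $y$ be either $\mathcal Su$ or $\mathcal S_hu$. Then there is $v\in U_{ad}(\mathcal P)$ with*

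$$\max\{j(v),j_h(v)\}\le\mathcal J(y,u)+C\mathcal E.$$

*Proof.* Set $\epsilon=K^{-1/13}$ and $L=\lceil\log_2K\rceil$. The proof has six steps.

*Step 1 (choice of scale).* Write $y=\nabla\varphi+\Psi$ as in (2.1), and put $F=(\nabla\varphi,\nabla\Psi,uy)$. Then $\|F\|\lesssim1$. The increments $(P_{k+L}-P_k)F$, for $k=K,K+L,\dots$, are mutually orthogonal. Hence there is $k\in[K,2K-L]$ with

$$\|(P_{k+L}-P_k)F\|\lesssim(L/K)^{1/2}\lesssim\epsilon^6. \tag{5.1}$$

With $R=2^{-k}$ we have

$$R\le\epsilon^{13},\qquad2^{-L}\le\epsilon^{13},\qquad\max\{h,H\}\le\epsilon^{13}2^{-L}R. \tag{5.2}$$

Set $Y=P_ky$, $B=P_k\operatorname{curl}y$, $D=P_k(uy)$, $\chi_k=P_k\chi$, and $\kappa_k=P_k\kappa$. The averaged coefficients differ from $\chi,\kappa$ by $O(R)$ in $L^\infty$, and $|\kappa_k|\gtrsim1$.

Let $\tilde\varphi$ be as in Lemma 2.1 on the mesh $\mathscr M_k$. It has zero mean on each $Q\in\mathscr M_k$. So $\tilde\varphi=\operatorname{div}z$ for some $z\in H_0^1(Q)^3$ with $R^{-1}\|z\|_Q+\|\nabla z\|_Q\lesssim\|\tilde\varphi\|_Q$. Then

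$$\|\tilde\varphi\|_Q^2=-(P_{k+L}\nabla\tilde\varphi,z)_Q-(\nabla\tilde\varphi,z-P_{k+L}z)_Q.$$

Since $P_{k+L}\nabla\tilde\varphi=(P_{k+L}-P_k)\nabla\varphi$, it follows that

$$\|\tilde\varphi\|\lesssim R\epsilon^6+2^{-L}R\lesssim R\epsilon^6. \tag{5.3}$$

The same argument applies to the components of $\Psi$. Put $y_0=\nabla I_k\varphi+I_k\Psi\in V$. Lemma 2.1, Lemma 3.1, and (2.2) give

$$\|y_0-Y\|+\|\operatorname{curl}y_0-B\|+\operatorname{dist}_V(y_0,V_h)\lesssim\epsilon^3. \tag{5.4}$$

*Step 2 (the averaged equation).* We claim that

$$|(\chi_kB,\operatorname{curl}w)+(\kappa_kD-P_kf,w)|\lesssim\mathcal E\qquad\text{if }\|w\|_V\le1. \tag{5.5}$$

Write $w=\nabla\psi+\Theta$ as in (2.1), and let $w'=\nabla I_{k+L}\psi+I_{k+L}\Theta$. Let $g$ be $\psi-I_{k+L}\psi$ or a component of $\Theta-I_{k+L}\Theta$. Then $\|g\|\lesssim2^{-L}R$ and $\|\nabla g\|\lesssim1$. The divergence theorem and (2.3) give

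$$\|P_k\nabla g\|^2\lesssim R^{-1}\sum_{Q\in\mathscr M_k}\|g\|_{\partial Q}^2\lesssim2^{-L}.$$

The first factors in (5.5) are constant on each $Q$. We may thus replace $w$ by $w'$ at the cost $O(\epsilon)$.

Next, $\operatorname{curl}w'=P_{k+L}\operatorname{curl}w'$ and $\|w'-P_{k+L}w'\|\lesssim R$. By (5.1), the expression in (5.5) evaluated at $w'$ equals

$$\mathfrak a_u(y,w')-(f,w')+O(\epsilon+\operatorname{osc}_K).$$

The residual of $y$ is a bounded functional that vanishes on $V_h$. Moreover, $\operatorname{dist}_V(w',V_h)\lesssim\epsilon$ by Lemma 3.1, (2.2), and (5.2). This proves (5.5).

*Step 3 (a div-curl estimate).* On each $Q\in\mathscr M_k$ define

$$\zeta=\min\Big\{1,\Big(\frac{\operatorname{dist}(x,\partial Q)}{\epsilon^4R}-1\Big)^+\Big\},\qquad\phi=\zeta\tilde\varphi\in H_0^1(Q),\qquad\tilde y=y-Y.$$

The set $\{\zeta<1\}$ fills a fraction $O(\epsilon^4)$ of $Q$. By (5.3), $\|\tilde\varphi\nabla\zeta\|\lesssim\epsilon^2$. Also $\tilde y=\nabla\tilde\varphi+\Psi-P_k\Psi$ on each $Q$. Therefore

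$$\|\nabla\phi-\zeta\tilde y\|\lesssim\epsilon^2,\qquad\|P_k(u(Y+\nabla\phi))-D\|\lesssim\epsilon^2. \tag{5.6}$$

For the second bound we applied the Cauchy–Schwarz inequality to $u(1-\zeta)\tilde y$ on each $Q$.

Let the subscripts $l=1,2$ denote real and imaginary parts. Let $r_{Q,l}$ be the mean of $u(Y+\nabla\phi)\cdot\nabla\phi_l$ over $Q$. We claim that

$$\sum_Q|Q|\,|r_{Q,l}|\lesssim\mathcal E^2. \tag{5.7}$$

We have

$$(Y+\zeta\tilde y)\cdot\zeta\tilde y_l=\zeta^2y\cdot\tilde y_l+\zeta(1-\zeta)Y\cdot\tilde y_l,\qquad\|(1-\zeta)Y\|\lesssim\epsilon^2.$$

By (5.6), it is thus enough to bound $\sum_Q|\int_Qu\zeta^2y\cdot\tilde y_l|$.

Choose a function $s$, constant on each $Q$ and of modulus one, such that $s\kappa_k\int_Qu\zeta^2y\cdot\tilde y_l\ge0$. The function $\psi=\bar s\zeta^2\tilde\varphi_l$ belongs to $H_0^1(Q)$ for every $Q$, and $\|\nabla\psi-\bar s\zeta^2\tilde y_l\|\lesssim\epsilon^2$.

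If $y=\mathcal Su$, then $(\kappa uy-f,\nabla\psi)=0$. Suppose that $y=\mathcal S_hu$. Each element of $\mathscr T_h$ that meets $\operatorname{supp}\zeta$ lies in a single $Q$. So (3.4) gives

$$\|\nabla\psi-P_h\nabla\psi\|\lesssim\epsilon^2+\frac h{\epsilon^4R}+h\lesssim\epsilon^2.$$

Lemma 3.1 then yields $|(\kappa uy-f,\nabla\psi)|\lesssim\epsilon^2$.

In both cases $|(f,\nabla\psi)|=|(f-P_kf,\nabla\psi)|\lesssim\operatorname{osc}_K$. Replacing $\kappa$ by $\kappa_k$, we obtain (5.7).

*Step 4 (a layered control).* On each $Q$ apply Lemma 4.1 in case (R), and Lemma 4.2 in case (H), with $\rho=|r_{Q,1}|+|r_{Q,2}|+\epsilon^2$. By (5.6) and (5.7), the mean fluxes satisfy

$$\|\hat D-D\|\lesssim\mathcal E. \tag{5.8}$$

Substitute $t_j=x\cdot n_j/\delta_j$, with $\delta_1=\epsilon^4R$ and $\delta_2=\epsilon^8R$. This defines functions $\hat u$ and $\hat y$ on $\Omega$.

In each $Q$, the oscillating terms of (4.1) with index $j$ are supported in a set $U_j$. Here $U_1=Q$, and $U_2$ is the part of $Q$ where $t_1<\theta_1$ modulo $1$. Let

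$$\zeta_j=\min\{1,\ \epsilon^2\delta_j^{-1}\operatorname{dist}(x,\mathbb R^3\setminus U_j)\}.$$

The set $U_j\cap\{\zeta_j<1\}$ has measure $O(\epsilon^2|Q|)$, and $\delta_j|\nabla\zeta_j|\le\epsilon^2$. Let $\Xi_j$ and $\mathrm T_j$ be the periodic primitives of $\xi_j$ and $\tau_j$ that vanish at $0$. Set

$$\vartheta=\sum_{j=1}^2\delta_j\zeta_j\,\Xi_j(t_j),\qquad\Sigma=\sum_{j=1}^2\delta_j\zeta_j\,\mathrm T_j(t_j)\times n_j.$$

Both functions vanish on every $\partial Q$. Since $n_j\times(\tau_j\times n_j)=\tau_j$, we obtain

$$\|\nabla\vartheta-(\hat y-Y)\|+\|\operatorname{curl}\Sigma-(\hat u\hat y-\hat D)\|+\|\Sigma\|\lesssim\epsilon. \tag{5.9}$$

Let $\hat w=y_0+\nabla\vartheta\in V$. By (5.4) and (5.9),

$$\|\hat w-\hat y\|+\|\operatorname{curl}\hat w-B\|\lesssim\epsilon. \tag{5.10}$$

Integration by parts on each $Q$ gives $(\kappa_k\operatorname{curl}\Sigma,w)=(\kappa_k\Sigma,\operatorname{curl}w)$. Combining this with (5.5) and (5.8)–(5.10), we find

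$$|\mathfrak a_{\hat u}(\hat w,w)-(f,w)|\lesssim\mathcal E\|w\|_V\qquad\forall w\in V. \tag{5.11}$$

*Step 5 (projection onto the partition).* Let $v\in U_{ad}(\mathcal P)$ be the cellwise average of $\hat u$. In each $Q$, the functions $\hat u$ and $\hat y$ jump only across $O(R/\delta_2)$ planes. Let $\mathcal N$ be the set of points within distance $\max\{h,H\}$ of these interfaces or of some $\partial Q$. By (5.2), $\mathcal N$ fills a fraction $O(\epsilon^5)$ of each $Q$.

Outside $\mathcal N$ we have $v=\hat u$ and $P_h(\hat y-Y)=\hat y-Y$. Since $|\hat y|\lesssim|Y|$, estimates (5.9) and (5.10) give

$$\|(v-\hat u)\hat w\|+\|\nabla\vartheta-P_h\nabla\vartheta\|\lesssim\epsilon.$$

Thus (5.11) holds with $v$ in place of $\hat u$. Also $\operatorname{dist}_V(\hat w,V_h)\lesssim\epsilon$, by (5.4) and Lemma 3.1. From (3.2) and (3.3) we conclude that

$$\|\mathcal Sv-\hat w\|_V+\|\mathcal S_hv-\hat w\|_V\lesssim\mathcal E. \tag{5.12}$$

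*Step 6 (comparison of costs).* The mean over $Q$ of a bounded periodic function of $(t_1,t_2)$ differs from its mean over $[0,1)^2$ by at most $C\delta_1/R=C\epsilon^4$ times its supremum. Hence (4.3) gives

$$\|v\|^2\le\|\hat u\|^2\le\|u\|^2+C\epsilon.$$

Since $P_k$ is a contraction,

$$\|B-E_\Omega\|\le\|\operatorname{curl}y-E_\Omega\|+\operatorname{osc}_K.$$

Together with (5.10) and (5.12), these bounds prove the proposition for $\beta=0$.

In case (R), estimates (4.4), (5.6), and (5.7) give in addition

$$\|\hat y-P_ky_\Omega\|^2\le\|Y-P_ky_\Omega\|^2+\|y-Y\|^2+C\mathcal E=\|y-P_ky_\Omega\|^2+C\mathcal E.$$

Replacing $P_ky_\Omega$ by $y_\Omega$ costs $O(\operatorname{osc}_K)$. This settles the case $\beta=1$. ∎

### 5.2. A priori error estimate

**Theorem 5.2 (convergence and error estimate).** *Assume (R), or (H) with $\beta=0$. Let the coefficients be piecewise Lipschitz as in section 2.2, let $\mathscr T_h$ be shape regular, and let $\max\{h,H\}\le2^{-6}$. Then*

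$$|\mathfrak m-\mathfrak m_{H,h}|\lesssim K^{-1/13}+\operatorname{osc}_K^{1/2}.$$

*In particular, $\mathfrak m_{H,h}\to\mathfrak m$ as $h,H\to0$ for all data in $L^2(\Omega)^3$. If $f,y_\Omega,E_\Omega\in H^s(\Omega)^3$ for some $s>0$, then*

$$|\mathfrak m-\mathfrak m_{H,h}|\le C|\log\max\{h,H\}|^{-1/13},$$

*where $C$ also depends on $s$ and the $H^s$ norms of the data.*

*Proof.* Apply Proposition 5.1 to a discrete global minimizer and its discrete state. This gives $\mathfrak m\le j(v)\le\mathfrak m_{H,h}+C\mathcal E$.

Next apply it to an arbitrary $u\in U_{ad}$ and its exact state. This gives $\mathfrak m_{H,h}\le j_h(v)\le j(u)+C\mathcal E$. Take the infimum over $u$.

Finally, $\operatorname{osc}_K\to0$ for $L^2$ data, and $\operatorname{osc}_K\le C2^{-\min\{s,1\}K}$ for $H^s$ data. ∎

**Remark 5.3 (nearly optimal controls).** The control $v$ built from a discrete global minimizer satisfies $j(v)\le\mathfrak m+C\mathcal E$. We make no such claim for the discrete minimizer itself.

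## 6. Failure of convergence for the time-harmonic model

In this section $\Omega=(0,\frac14)^3$, the model is (H) with constant coefficients, and $\beta=1$. We set $c=\chi/\kappa\in\mathbb C$. Until the proof of Theorem 6.6 we take $\alpha=0$ and write $\mathcal J(y)$ for the cost.

We construct data and a number $J_0$ that discrete controls can approach. We then show that the continuous infimum is strictly larger than $J_0$.

For $v\in\mathbb C^3$ write $v=v^1+iv^2$ with real $v^1,v^2$. Subscripts on vectors denote components. We set

$$v:w=v^1\cdot w^1+v^2\cdot w^2,\qquad\mathsf Rv=\mathbf e_3\times v,\qquad\det v=\mathsf Rv^1\cdot v^2.$$

### 6.1. A reference distribution

Define the constants

$$d=\max\{a+b,4|c|\},\qquad d'=a+b+d,\qquad s_a=a+d,\qquad s_b=b+d,$$

$$s_1=\tfrac34s_a+\tfrac14s_b,\qquad s_2=\tfrac14s_a+\tfrac34s_b,\qquad S=s_a+s_b,\qquad g_0=s_as_b,\qquad g=s_1s_2,$$

$$\gamma=\frac{s_1^{-1}+s_2^{-1}}{s_1^{-2}+s_2^{-2}},\qquad t=\Big(\frac{g_0}{dd'}\Big)^{1/2},\qquad\lambda=\frac1{dt}.$$

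Then $g>g_0$, both $\gamma$ and $g/\gamma$ lie in $(s_1,s_2)$, and $t^2=1+ab/(dd')\le9/8$. For a control value $u$ we write $s=u+d$, so that $S-s=d'-u$.

Consider the following four-point distribution. An index $l$ equals $1$ or $2$, each with probability $\frac12$. Given $l$, the variable $s$ takes the values $s_a$ and $s_b$ and has mean $s_l$. Put

$$X=1/s_l,\qquad Z=sX,\qquad T=s+gX-\gamma Z.$$

Given $l$, the means of $Z$ and $T$ are $1$ and $S-\gamma$. The conditional variance of $s$ does not depend on $l$. Hence the covariance of $Z$ and $T$ is proportional to $\sum_l(1-\gamma/s_l)/s_l=0$.

It follows that $X,Z,T$ are pairwise uncorrelated. Their mean is

$$\bar\xi=(1/\bar s,\ 1,\ S-\gamma),\qquad\bar s:=2g/S\in(s_a,s_b).$$

The distribution is supported in the closed set

$$\mathcal C=\{(X,\ sX,\ s+gX-\gamma sX): X\in\mathbb R,\ s\in[s_a,s_b],\ (s-s_a)(s_b-s)X=0\}.$$

**Lemma 6.1 (separation).** *There is a smooth, separately convex $\Phi:\mathbb R^3\to[0,\infty)$ such that $\Phi=0$ on $\mathcal C$, $\Phi(\bar\xi)>0$, and $|\nabla\Phi(\xi)|\le C(1+|\xi|)$.*

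*Proof.* The polynomial

$$W(X,Z,T)=\frac{g_0}g(TX-Z+\gamma XZ)+\frac1\gamma(SZ-g_0X+gXZ-TZ)-SXZ$$

is affine in each variable. On $\mathcal C$ we have $sZ=SZ-g_0X$, and the two brackets equal $gX^2$ and $\gamma Z^2$. Thus $W=(Z-s_aX)(Z-s_bX)=0$ on $\mathcal C$.

Since $X,Z,T$ are pairwise uncorrelated, $W(\bar\xi)=\langle W\rangle=0$. In particular $\partial_ZW(\bar\xi)=-W(1/\bar s,0,S-\gamma)$. Using $1/\gamma=(S-\bar s)/g$, we obtain at $\bar\xi$

$$\partial_XW=-\frac{(g-g_0)\bar s}g,\qquad\partial_ZW=\frac{g_0(\gamma-s_1)(\gamma-s_2)}{g\gamma\bar s},\qquad\partial_TW=\frac{(\bar s-s_a)(\bar s-s_b)}{g\bar s}.$$

None of these vanishes. Also $\bar\xi\notin\mathcal C$, because $\bar s\in(s_a,s_b)$.

Choose $0\le\psi\in C_c^\infty(\mathbb R^3\setminus\mathcal C)$ with $\psi(\bar\xi)>0$, supported where all three partial derivatives of $W$ are nonzero. Set

$$\Phi=\psi+M\big(\sqrt{1+W^2}-1\big).$$

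Then $\partial_j^2\Phi=\partial_j^2\psi+M(1+W^2)^{-3/2}(\partial_jW)^2$, which is nonnegative everywhere when $M$ is large. ∎

We now attach a field to the distribution. Define $Y^0\in\mathbb C^3$ and the random vector $y^\circ$ by

$$Y^0=-\frac dg(\mathbf e_1+\nu_1\mathbf e_3)-i\frac{\lambda d'}\gamma(\mathbf e_2+\nu_2\mathbf e_3),\qquad y^\circ=Y^0+X\mathbf e_1+i\lambda Z\mathbf e_2.$$

Let $\Lambda v=\frac1{2d}v^1-\frac i{2d'}v^2$. We choose $\nu_1,\nu_2\in\mathbb R$ so that $|\operatorname{Re}Y^0|^2/d=|\operatorname{Im}Y^0|^2/d'$, that is,

$$Y^0:\Lambda Y^0=0. \tag{6.1}$$

Set $Y=\langle y^\circ\rangle$ and $D=\langle uy^\circ\rangle$. The first two components of $uy^\circ$ are $F_1$ and $iF_2$, where

$$F_1=Z-\frac dg(T+\gamma Z)+\frac{d^2}g,\qquad F_2=-\lambda g_0X-\frac{\lambda d'}\gamma(T-gX-d). \tag{6.2}$$

Consequently,

$$\text{the conditional mean of }F_1\text{ is independent of }l,\qquad F_2\text{ is uncorrelated with }Z. \tag{6.3}$$

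### 6.2. The data and a lower bound

For $u\in[a,b]$ consider the quadratic form $q_u(v)=\frac12|v|^2+u\,v:\Lambda v-t\det v$. Completing the square gives

$$q_u(v)=\frac{S-s}{2d'}\Big|v^2-\frac{\lambda g_0}{S-s}\mathsf Rv^1\Big|^2+\frac{(u-a)(b-u)}{2d(S-s)}|\mathsf Rv^1|^2+\frac s{2d}(v^1_3)^2. \tag{6.4}$$

In particular $q_u(v)\ge\frac14|v_3|^2$. On the reference distribution $s(S-s)=g_0$, so $q_u(y^\circ-Y^0)=0$.

Let $P=\Lambda(Y-2Y^0)$. By (6.1), $(y-Y^0):\Lambda(y-Y^0)=y:(\Lambda(y-Y)+P)$. Expanding $q_u$ and using homogeneity, we find constants $L\in\mathbb C^3$ and $C_0\in\mathbb R$ such that

$$q_u(y-\zeta Y^0)=\tfrac12|z|^2-t\det z+(uy-\zeta D):(\Lambda z+\zeta P)+\zeta L:z-\zeta^2C_0 \tag{6.5}$$

for all $u$, all $y\in\mathbb C^3$, and all $\zeta\in\mathbb R$, where $z=y-\zeta Y$.

Average (6.5), with $\zeta=1$, over the reference distribution. Since $X$ and $Z$ are uncorrelated and (6.3) holds, we get

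$$C_0=\tfrac12\langle|y^\circ-Y|^2\rangle.$$

Now fix a real $\zeta\in C_c^\infty(\Omega)$ that equals $1$ on a ball $\mathcal O$. The data are

$$f=\chi\operatorname{curl}\operatorname{curl}(\zeta Y)+\kappa\zeta D,\qquad y_\Omega=\zeta(Y-L),\qquad E_\Omega=\operatorname{curl}(\zeta Y)+\bar c\operatorname{curl}(\zeta P). \tag{6.6}$$

We set $J_0:=\mathcal J(\zeta Y)+C_0\|\zeta\|^2$.

**Lemma 6.2 (lower bound).** *For $u\in U_{ad}$, $y=\mathcal Su$, and $z=y-\zeta Y$, we have*

$$j(u)-J_0\ge\frac12\int_\Omega q_u(y-\zeta Y^0)+\frac18\|\operatorname{curl}z\|^2.$$

*Proof.* The state equation reads

$$(uy-\zeta D,w)=-(c\operatorname{curl}z,\operatorname{curl}w)\qquad\forall w\in V. \tag{6.7}$$

Integrate (6.5) and use the real part of (6.7) with $w=\Lambda z+\zeta P$. By (6.6), the terms with $L$ and $P$ are exactly the linear terms of $\mathcal J(y)-\mathcal J(\zeta Y)$. Therefore

$$j(u)-J_0=\int_\Omega q_u(y-\zeta Y^0)+t\int_\Omega\det z+\frac12\|\operatorname{curl}z\|^2+\int_\Omega(c\operatorname{curl}z):\Lambda\operatorname{curl}z.$$

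Since $d\ge4|c|$, the last term is at least $-\frac18\|\operatorname{curl}z\|^2$.

To bound the determinant, we may assume by density that $z\in C_c^\infty(\Omega)^3$. Set $\varphi=\int_0^{x_3}z_3$ and $\Psi=z-\nabla\varphi$. Then $\Psi=0$ at $x_3=0$ and $\partial_3\Psi=\operatorname{curl}z\times\mathbf e_3$. Hence $\|\varphi\|\le\frac14\|z_3\|$ and $\|\Psi\|\le\frac14\|\operatorname{curl}z\|$. Write

$$\det z=\mathsf R\nabla\varphi^1\cdot z^2+\mathsf R\Psi^1\cdot\nabla\varphi^2+\det\Psi,$$

and integrate the first two terms by parts in $x_1$ and $x_2$. This gives

$$t\Big|\int_\Omega\det z\Big|\le\frac t4\|z_3\|\,\|\operatorname{curl}z\|+\frac t{32}\|\operatorname{curl}z\|^2\le\frac18\|z_3\|^2+\frac14\|\operatorname{curl}z\|^2.$$

Finally, $Y_3=Y^0_3$, so $\frac18|z_3|^2\le\frac12q_u(y-\zeta Y^0)$. ∎

**Lemma 6.3 (strict inequality).** *For the data (6.6), $\mathfrak m>J_0$.*

*Proof.* Suppose not. By Lemma 6.2 there is a sequence of controls with $j(u)\to J_0$. We omit the sequence index and set $v=y-\zeta Y^0$.

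*Step 1 (limits).* Lemma 6.2 and (6.4) show that the following quantities tend to zero in $L^2(\Omega)$:

$$\operatorname{curl}z,\quad v_3,\quad(u-a)(b-u)v^1,\quad(S-s)v^2-\lambda g_0\mathsf Rv^1,\quad v^2-\lambda s\mathsf Rv^1. \tag{6.8}$$

For the last one we used $s(S-s)-g_0=(u-a)(b-u)$.

Any weak limit of $z$ in $V$ is curl free and has zero third component. Its extension by zero is therefore independent of $x_3$, and so it vanishes. Hence $z\rightharpoonup0$. By (6.7), $uy\rightharpoonup\zeta D$ in $L^2$, and $\operatorname{div}(uy)=0$ in $\mathcal O$.

From now on we work in $\mathcal O$. Define the functions

$$X=v^1_1,\qquad Z=v^2_2/\lambda,\qquad T=s+gX-\gamma Z.$$

Since $v\rightharpoonup Y-Y^0$, we have $X\rightharpoonup1/\bar s$, $Z\rightharpoonup1$, $v^1_2\rightharpoonup0$, and $v^2_1\rightharpoonup0$.

By (6.8), $Z-sX\to0$. So $\operatorname{Re}(uy_1)=u(X-d/g)$ equals the expression for $F_1$ in (6.2), up to a term that tends to zero. Its weak limit is $\langle F_1\rangle$, which forces $T\rightharpoonup S-\gamma$. Thus

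$$(X,Z,T)\rightharpoonup\bar\xi. \tag{6.9}$$

With $e=(u-a)(b-u)|X|$, the distance from $(X,Z,T)$ to $\mathcal C$ is at most $C(|Z-sX|+e+\sqrt e)$. To see this, either replace $X$ by $0$ or move $s$ to the nearer endpoint. This distance tends to zero in $L^2$, and therefore

$$\Phi(X,Z,T)\to0\quad\text{in }L^1(\mathcal O). \tag{6.10}$$

*Step 2 (differential relations).* Write $A\equiv B$ if $A-B$ is precompact in $H^{-1}_{\rm loc}(\mathcal O)$. Let $\tilde\partial_j=\partial_j+\nu_j\partial_3$ for $j=1,2$.

Since $\operatorname{curl}v$ is bounded in $L^2$ and $v_3\to0$, we have

$$\partial_3v\equiv0,\qquad\partial_1v_2\equiv\partial_2v_1,\qquad\operatorname{div}\mathsf Rv\equiv0.$$

Applying $\mathsf R$ to the last quantity in (6.8) gives $\mathsf Rv^2+\lambda sv^1\to0$. With the fourth quantity in (6.8), we deduce

$$\operatorname{div}((u+d)v^1)\equiv0,\qquad\operatorname{div}((d'-u)v^2)\equiv0.$$

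On the other hand, $\operatorname{div}(uy)=0$ means

$$\operatorname{div}(uv^1)=\frac dg\tilde\partial_1u,\qquad\operatorname{div}(uv^2)=\frac{\lambda d'}\gamma\tilde\partial_2u.$$

Hence $\tilde\partial_1u\equiv-g\operatorname{div}v^1$ and $\tilde\partial_2u\equiv(\gamma/\lambda)\operatorname{div}v^2$. With $N=-gv^1_2-(\gamma/\lambda)v^2_1$, these relations become

$$\tilde\partial_1T\equiv\tilde\partial_2N,\qquad\tilde\partial_2T\equiv-\tilde\partial_1N,\qquad\partial_3N\equiv0. \tag{6.11}$$

*Step 3 (contradiction).* By (6.11), $(\tilde\partial_1^2+\tilde\partial_2^2+\partial_3^2)N$ is precompact in $H^{-2}_{\rm loc}$. This operator is elliptic and $N\rightharpoonup0$. So $N\to0$ in $L^2_{\rm loc}$.

By (6.8), $N-(\gamma s-g)v^1_2\to0$ and $(u-a)(b-u)v^1_2\to0$. Since $g/\gamma\in(s_a,s_b)$, the factors $\gamma s-g$ and $(u-a)(b-u)$ have no common zero for $u\in[a,b]$. Thus $v^1_2\to0$, and then $v^2_1\to0$, in $L^2_{\rm loc}$. We conclude that

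$$\tilde\partial_2X\equiv\partial_3X\equiv0,\qquad\tilde\partial_1Z\equiv\partial_3Z\equiv0,\qquad\tilde\partial_1T\equiv\tilde\partial_2T\equiv0.$$

After a linear shear, $\tilde\partial_1,\tilde\partial_2,\partial_3$ are the coordinate derivatives. Theorem 2.2, (6.9), and (6.10) then give $\Phi(\bar\xi)\le0$. This contradicts Lemma 6.1. ∎

### 6.3. The meshes

We now build meshes on which the reference distribution is almost a discrete solution. Let $\delta=1/N$ with an integer $N\ge8$. Set

$$k_l^-=s_a/s_l-1<0,\qquad k_l^+=s_b/s_l-1>0,\qquad\theta_1=\tfrac34,\qquad\theta_2=\tfrac14.$$

Then $\theta_lk_l^-+(1-\theta_l)k_l^+=0$. Define $\theta_*\in(0,1)$ by $\theta_*k_1^-+(1-\theta_*)k_2^+=0$.

*A planar partition.* In the rectangle $[0,1]\times[0,\delta]$, draw vertical lines of the following types.

| $x_1$ | $0$ | $\frac12-2\delta$ | $\frac12-\delta$ | $\frac12$ | $1-2\delta$ | $1-\delta$ | $1$ |
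|---|---|---|---|---|---|---|---|
| type | $1$ | $1$ | $*$ | $2$ | $2$ | $*$ | $1$ |

On a line of type $\tau$, place a node at height $\theta_\tau\delta$. Join consecutive nodes by segments. Each of the six columns is then split into a lower and an upper trapezoid. Let $u^\#=a$ on the lower trapezoids and $u^\#=b$ on the upper ones. We call the two wide columns *strips*.

We leave the following quadrilaterals undivided:

- the four rectangles in the strips;
- the lower trapezoids between lines of types $1$ and $*$;
- the upper trapezoids between lines of types $*$ and $2$.

Each of the other four trapezoids is cut along a diagonal. We extend this partition periodically. Let $\mathcal X$ be the space of continuous periodic functions that are affine on each cell.

Let $\varsigma$ vanish on $x_2\in\{0,\delta\}$. On the lines of types $1$, $*$, and $2$, let its lower and upper slopes be $(k_1^-,k_1^+)$, $(k_1^-,k_2^+)$, and $(k_2^-,k_2^+)$, respectively. The two vertical sides of every undivided quadrilateral carry the same slope. So these values define a function $\varsigma\in\mathcal X$, whose gradient is bounded independently of $\delta$.

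Conversely, every $\psi\in\mathcal X$ has the form

$$\psi(x_1,x_2)=\psi(x_1,0)+c_\psi\,\varsigma(x_1,x_2) \tag{6.12}$$

with a constant $c_\psi$. Indeed, $\psi-\psi(\cdot,0)$ is a multiple of $\varsigma$ on each vertical line. Every column contains an undivided quadrilateral, on which $\partial_2\psi$ is constant. Hence all these multiples agree.

*The tetrahedral mesh.* Let $1/(2\eta)\in\mathbb N$. Extrude the planar cells into prisms between the planes $x_3=j\eta$, $j\in\mathbb Z$. In these planes, cut each quadrilateral along one diagonal when $j$ is even and along the other when $j$ is odd. Cut the lateral faces of the prisms along diagonals, periodically. Finally, cone the boundary of each prism from its barycenter.

This gives a conforming mesh $\mathscr T^\#$ of $\mathbb R^3$, periodic with respect to $\mathbb Z\times\delta\mathbb Z\times2\eta\mathbb Z$. Let $\mathcal X_\eta$ be its space of continuous, piecewise affine functions with these periods. Note that $\mathcal X\subset\mathcal X_\eta$.

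Let $\phi^\#\in\mathcal X_\eta$ solve the discrete cell problem

$$\langle F^\#\cdot\nabla\psi\rangle=0\quad\forall\psi\in\mathcal X_\eta,\qquad F^\#:=u^\#(Y+\nabla\phi^\#), \tag{6.13}$$

where means are taken over a period cell.

**Lemma 6.4 (discrete cell problem).** *There is $C$, independent of $\delta$, such that for every $\delta$ and all sufficiently small $\eta$,*

$$|\langle F^\#\rangle-D|\le C\delta^{1/2},\qquad\tfrac12\langle|\nabla\phi^\#|^2\rangle\le C_0+C\delta^{1/2}.$$

*Proof.* Let $\phi_1(x_1)$ be periodic, with slope $1/s_1-1/\bar s$ on $(0,\frac12)$ and slope $1/s_2-1/\bar s$ on $(\frac12,1)$. Put

$$\phi^\circ=\phi_1+i\lambda\varsigma\in\mathcal X,\qquad F=u^\#(Y+\nabla\phi^\circ).$$

On the union of the strips, $(u^\#,Y+\nabla\phi^\circ)$ has exactly the distribution of $(u,y^\circ)$, with $l$ the index of the strip. The remaining columns have volume fraction $4\delta$, and the fields there are bounded. So both estimates hold for $\phi^\circ$ in place of $\phi^\#$.

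By coercivity, it remains to prove that

$$\limsup_{\eta\to0}\ \sup\{|\langle F\cdot\nabla\psi\rangle|:\psi\in\mathcal X_\eta,\ \langle|\nabla\psi|^2\rangle\le1\}\le C\delta^{1/2}. \tag{6.14}$$

First let $\psi\in\mathcal X$. By (6.12), on each strip $\partial_1\psi$ is constant and $\partial_2\psi=c_\psi(Z-1)$. By (6.3), the strips contribute nothing to $\langle(F-D)\cdot\nabla\psi\rangle=\langle F\cdot\nabla\psi\rangle$. Therefore

$$|\langle F\cdot\nabla\psi\rangle|\le C\delta^{1/2}\langle|\nabla\psi|^2\rangle^{1/2}\qquad\forall\psi\in\mathcal X. \tag{6.15}$$

Now fix $\delta$ and let $\eta\to0$. Take $\psi_\eta\in\mathcal X_\eta$ with zero mean and $\langle|\nabla\psi_\eta|^2\rangle\le1$. Let $\bar\psi_\eta$ be its average in $x_3$. Along a subsequence, $\bar\psi_\eta\rightharpoonup\psi$ in $H^1$ of the planar period cell.

The traces of $\psi_\eta$ on $x_3=0$ and $x_3=\eta$ differ from $\bar\psi_\eta$ by $O(\eta)$ in $L^2$. Thus $\psi$ is piecewise affine for both planar triangulations. A function that is piecewise affine for both diagonals of a convex quadrilateral is affine. Hence $\psi\in\mathcal X$.

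Since $F$ does not depend on $x_3$, we have $\langle F\cdot\nabla\psi_\eta\rangle=\langle F\cdot\nabla\bar\psi_\eta\rangle\to\langle F\cdot\nabla\psi\rangle$. So (6.15) implies (6.14). ∎

Fix $\delta$ and $\eta$ as in Lemma 6.4. Let $\varrho=1/(4n)$ for $n\in\mathbb N$, and let $\mathscr T_n$ be the part of $\varrho\mathscr T^\#$ in $\overline\Omega$. These meshes consist of scaled copies of finitely many tetrahedra. They therefore form a shape regular, quasi-uniform family with $h$ proportional to $\varrho$. The control $u_n=u^\#(\cdot/\varrho)$ is constant on each element.

**Lemma 6.5 (discrete upper bound).** *On the meshes $\mathscr T_n$,*

$$\limsup_{n\to\infty}j_h(u_n)\le J_0+C\delta^{1/2},$$

*with $C$ independent of $\delta$ and $\eta$.*

*Proof.* In this proof, constants in $O(\varrho)$ may depend on $\delta$ and $\eta$. Set

$$\hat w_n=\zeta Y+\nabla\big(\varrho\,\zeta\,\phi^\#(\cdot/\varrho)\big).$$

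Then $\hat w_n=\zeta\,(Y+\nabla\phi^\#(\cdot/\varrho))+O(\varrho)$ and $\operatorname{curl}\hat w_n=\operatorname{curl}(\zeta Y)$. Lemma 3.1 gives $\operatorname{dist}_V(\hat w_n,V_h)=O(\varrho)$.

Put $G_n=F^\#(\cdot/\varrho)-\langle F^\#\rangle$. For $w_h\in V_h$ with $\|w_h\|_V\le1$, the definition of $f$ gives

$$\mathfrak a_{u_n}(\hat w_n,w_h)-(f,w_h)=\kappa(G_n,\zeta w_h)+\kappa(\langle F^\#\rangle-D,\zeta w_h)+O(\varrho). \tag{6.16}$$

We have $G_n\rightharpoonup0$ in $L^2$. Moreover, $(G_n,\nabla\psi_h)=0$ for every piecewise affine $\psi_h\in H_0^1(\Omega)$. This follows from (6.13) after extending $\psi_h$ by zero and summing its lattice translates.

Write $w_h=\nabla\psi+\Theta$ as in (2.1). Then $\zeta w_h=\nabla(\zeta\psi)+\Theta'$, where $\Theta'=\zeta\Theta-\psi\nabla\zeta$ is bounded in $H^1$. By compactness, $(G_n,\Theta')\to0$ uniformly in $w_h$.

By (3.4), $\nabla(\zeta\psi)=\zeta w_h-\Theta'$ is within $O(\varrho)$ of a piecewise constant field. Lemma 2.1 thus gives $(G_n,\nabla(\zeta\psi))=O(\varrho)$.

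Hence the right-hand side of (6.16) is bounded by $C\delta^{1/2}+o(1)$. The constant in (3.1) does not depend on the mesh, so

$$\limsup_{n\to\infty}\|\mathcal S_hu_n-\hat w_n\|_V\le C\delta^{1/2}.$$

Finally, $\mathcal J(\hat w_n)\to\mathcal J(\zeta Y)+\frac12\langle|\nabla\phi^\#|^2\rangle\|\zeta\|^2$. Lemma 6.4 bounds this limit by $J_0+C\delta^{1/2}$. ∎

### 6.4. The counterexample

**Theorem 6.6 (failure of convergence).** *Let $\Omega=(0,\frac14)^3$ and $\beta=1$. Consider model (H) with any positive constants $\mu,\varepsilon,\sigma,\omega$, any $0<a<b$, and any $\alpha\ge0$. There exist $f,y_\Omega,E_\Omega\in C_c^\infty(\Omega;\mathbb C^3)$ and a shape regular, quasi-uniform sequence of conforming tetrahedral meshes with $h\to0$ such that, for elementwise constant controls,*

$$\limsup_{h\to0}\mathfrak m_{h,h}<\mathfrak m.$$

*Proof.* First let $\alpha=0$, and take the data (6.6). By Lemma 6.3, $\mathfrak m>J_0$. Choose $\delta$ so small that $C\delta^{1/2}<\mathfrak m-J_0$ in Lemma 6.5. Since $\mathfrak m_{h,h}\le j_h(u_n)$, the gap $\Delta:=\mathfrak m-\limsup\mathfrak m_{h,h}$ is positive.

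Now let $\alpha>0$. Multiply the three data by $M>0$. For every control, the continuous and discrete tracking terms are multiplied by $M^2$. The control cost stays in $[0,\frac\alpha2b^2|\Omega|]$. The gap is thus at least $M^2\Delta-\frac\alpha2b^2|\Omega|$, which is positive for large $M$. ∎

**Remark 6.7 (order of the limits).** For a fixed partition, $\mathcal S(U_{ad}(\mathcal P))$ is compact in $V$. So (3.3) and Lemma 3.1 give $j_h\to j$ uniformly on $U_{ad}(\mathcal P)$, also on the meshes above. By (3.2) and dominated convergence, $j$ is continuous on $U_{ad}$ in the $L^2$ topology. Hence $\lim_{H\to0}\lim_{h\to0}\mathfrak m_{H,h}=\mathfrak m$ in all cases. Theorem 6.6 is therefore consistent with [8]: the failure comes from refining the control and the state together.

**Remark 6.8 (scope).** The proof of Theorem 6.6 uses only that $\chi,\kappa$ are constant and that (3.1) holds. It applies equally to the real equation with two real sources that share one control and whose tracking costs are added. Thus, for $\beta=1$, Theorem 5.2 does not extend from one real source to two.

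The meshes $\mathscr T_n$ contain flat tetrahedra. Their shape regularity constant is independent of $h$, but may be large. We do not know whether the failure also occurs on standard meshes, such as uniform Kuhn triangulations.
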